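\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\E}{\mathbb{E}}
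\newcommand{\R}{\mathbb{R}}
\newcommand{\rowsp}{\operatorname{row}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}

\title{Moments of Random Coefficients and the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the support theorem of Botosaru and Powell (2026).
The theorem says that the order-$r$ moment equations of a random coefficient panel have full rank exactly when the row spaces of the regressors do not all lie in the zero set of one nonzero homogeneous polynomial of degree $r$.
We observe that the matrix of these equations is also the matrix of the chain rule for $r$th derivatives.
The theorem then reduces to the fact that a homogeneous polynomial of degree $r$ is zero exactly when its $r$th derivatives are zero.
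No multinomial expansion, polarization formula, or duality argument is used, and the regressor support is arbitrary.
We also shorten the proof that rank failure implies nonidentification.
\end{abstract}

\noindent\textbf{Keywords:} random coefficients; short panels; support condition; chain rule.\\
\textbf{JEL codes:} C14, C23.

\section{Introduction}\label{sec:intro}

In a random coefficient panel, each unit has its own coefficient vector $\bD$, and the data consist of a regressor matrix $\bW$ and the outcomes $\bY=\bW\bD$.
When the panel is short, no unit's coefficients can be solved for.
Their population moments may still be identified, since units with different regressors reveal different linear combinations of $\bD$.

Botosaru and Powell (2026), henceforth BP, determine when this happens.
At order $r$, a regressor history $w$ yields linear equations for the coefficient moments, with a matrix $\bR_r(w)$.
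Their main result, Theorem~1, identifies the common null space of these matrices with the homogeneous polynomials of degree $r$ that vanish on the row spaces of all histories in the support.
They reach it through a formula for the entries of $\bR_r(w)$ and a polarization identity.

We prove the same theorem without either lemma.
The matrix $\bR_r(w)$ is defined by a polynomial identity in a vector of variables, and that identity remains true when the variables are replaced by partial derivatives.
After the replacement it is the chain rule: $\bR_r(w)$ takes the $r$th derivatives of a function to its $r$th derivatives along the rows of $w$.
A null vector of $\bR_r(w)$ is therefore the list of derivatives of a homogeneous polynomial that is zero on the row space of $w$.

So that the whole identification criterion is proved in one place, we include the two results that connect the rank condition to the model, BP's Theorems~2 and~9.
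For the second we replace a perturbation argument by the separation of a finite sum into positive and negative terms.
All three theorems are due to BP.
Our contribution is to their proofs, which here rely on no result from the literature.

\subsection{Related literature}\label{sec:literature}

The closest work is BP, whose notation we keep.\footnote{Result numbers and descriptions of their proofs refer to the version of August 31, 2026.
The revision of December 4, 2026 retains Theorem~1 and both lemmas.
It adds a corollary on nonidentification from the full distribution of $(\bY,\bW)$, which we do not treat.}
Hermann and Holzmann (2025) had given rank and support conditions for moments in the single-equation model.
Bodmann, Ehler, and Gr\"af (2018) recover moments from finitely many linear measurements, passing between products and powers of linear forms by an alternating-sum polarization formula.

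The polynomial condition, imposed at all degrees at once, is older.
It characterizes density of ridge functions in Vostrecov and Kreines (1961) and, with a union of row spaces as here, in Lin and Pinkus (1993).
It also appears in the sharp Cram\'er--Wold theorem of Cuesta-Albertos, Fraiman, and Ransford (2007), and in the identification of coefficient distributions by Gaillac and Gautier (2021).

Replacing variables by derivatives is the classical device of apolarity, and we borrow it from the ridge function literature; see Lin and Pinkus (1993) and Pinkus (2015, Chapter~5).
There a polynomial $P$ becomes an operator acting on powers of linear forms, $P(\nabla_d)(\bx'd)^r=r!\,P(\bx)$, and duality determines the span of those powers.
Here the polynomial stays a polynomial and the rows of $w$ become the operators, so powers of linear forms never enter.

Section~\ref{sec:model} sets out the model.
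Sections~\ref{sec:identification} and~\ref{sec:failure} state the results, and Section~\ref{sec:discussion} compares the argument with earlier ones.
Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:proofs} contains the proofs.

\section{Model and Moment Representation}\label{sec:model}

\subsection{The linear system}

Let $\bW$ be a random $T\times q$ matrix and $\bD$ a random $q$-vector.
The observables are $\bW$ and
\begin{equation}\label{eq:model}
\bY=\bW\bD .
\end{equation}
BP take $T\le q$; we need no restriction on $T$ or on the rank of $\bW$.

Fix $r\ge1$.
For a vector $v$ of any length, $v^{[r]}$ lists the monomials $v^{\bb}=\prod_jv_j^{b_j}$ of total degree $|\bb|=r$ in a fixed order.
The parameter is $\bdel^{[r]}=\E[\bD^{[r]}]$, which has $Q_r=\binom{q+r-1}{r}$ entries.
We call a homogeneous polynomial of degree $r$, possibly zero, an \emph{$r$-form}.

\subsection{Products and derivatives}

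For $w\in\R^{T\times q}$, every entry of $(wd)^{[r]}$ is an $r$-form in $d=(d_1,\ldots,d_q)'$.
Let $\bR_r(w)$ be the matrix of their coefficients, so that
\begin{equation}\label{eq:R}
(wd)^{[r]}=\bR_r(w)\,d^{[r]}
\end{equation}
as polynomials in $d$.
This is BP's matrix.
Its entries are polynomials in $w$, and $\bY^{[r]}=\bR_r(\bW)\bD^{[r]}$.

The bracket notation also applies to $\nabla=(\partial_1,\ldots,\partial_q)'$, so that $\nabla^{[r]}f$ lists the $r$th partial derivatives of $f$.
If $P$ is an $r$-form and $|\bb|=r$, then $\nabla^{\bb}P$ is the coefficient of $\bx^{\bb}$ in $P$ multiplied by $\bb!=\prod_jb_j!$.
Hence, in any number of variables,
\begin{equation}\label{eq:zero}
\text{an $r$-form $P$ is zero if and only if }\nabla^{[r]}P=\bzero .
\end{equation}
BP parametrize the $r$-forms on $\R^q$ by the linear bijection $\bc\mapsto P_{\bc}$, $\bc\in\R^{Q_r}$, where
\begin{equation}\label{eq:P}
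P_{\bc}(\bx)=\sum_{|\bb|=r}\frac{r!}{\bb!}\,c_{\bb}\,\bx^{\bb},
\qquad\text{so that}\qquad
\nabla^{[r]}P_{\bc}=r!\,\bc .
\end{equation}

\section{Identification}\label{sec:identification}

Equations from different histories can be combined under the following restriction.

\begin{assumption}[Moment homogeneity at order $r$]\label{ass:moment}
$\E\|\bD^{[r]}\|<\infty$, and $\E[\bD^{[r]}\mid\bW]=\bdel^{[r]}$ almost surely.
\end{assumption}

Write $\bR_r$ for $\bR_r(\bW)$.
As in BP, a measurable weight matrix $\bA_r=\bA_r(\bW)$ is \emph{admissible} when two conditions hold.
First, with probability one it is symmetric, positive semidefinite, and positive definite on the column space of $\bR_r$.
Second, $\bR_r'\bA_r\bR_r$ and $\bR_r'\bA_r\bY^{[r]}$ are integrable.
The rank condition asks that the Gram matrix
\[
\bM_{r\bA}=\E[\bR_r'\bA_r\bR_r]
\]
be invertible.

\subsection{From the chain rule to the support condition}

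\begin{definition}[Effective support and null directions]\label{def:support}
Let $\cW$ be the support of $\bW$, and let $\rowsp(w)=\{w'\blam:\blam\in\R^T\}$.
Set
\[
\cX=\bigcup_{w\in\cW}\rowsp(w),
\qquad
\cN_r=\bigcap_{w\in\cW}\ker\bR_r(w),
\]
and let $\cI_r(\cX)$ be the space of $r$-forms that are zero on $\cX$.
\end{definition}

\begin{theorem}[Support characterization; BP, Theorem 1]\label{thm:support}
The map $\bc\mapsto P_{\bc}$ is a linear isomorphism from $\cN_r$ onto $\cI_r(\cX)$, and $\ker\bM_{r\bA}=\cN_r$ for each admissible weight.
In particular, if an admissible weight exists, these four conditions are equivalent:
\begin{enumerate}[label=(\roman*)]
\item every admissible weight makes $\bM_{r\bA}$ invertible;
\item some admissible weight makes $\bM_{r\bA}$ invertible;
\item $\cN_r=\{\bzero\}$;
\item the zero polynomial is the only $r$-form that vanishes on $\cX$.
\end{enumerate}
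\end{theorem}

We refer to (iv) as the support condition.
The proof puts $d=\nabla$ in \eqref{eq:R} and applies both sides to $P_{\bc}$.
The right side gives $r!\,\bR_r(w)\bc$.
The left side gives the $r$th derivatives of $\blam\mapsto P_{\bc}(w'\blam)$, to which \eqref{eq:zero} applies.
For $r=2$ this is the familiar rule that a change of variables $\bx=w'\blam$ turns a Hessian $H$ into $wHw'$.

\begin{example}[Two histories]\label{ex:running}
In BP's running example, $q=3$, $T=r=2$, and $\bY$ is either $(D_1,D_2)'$ or $(D_1,D_3)'$.
The operators $(w\nabla)^{[2]}$ for the two histories are
\[
(\partial_1^2,\ \partial_1\partial_2,\ \partial_2^2)'
\qquad\text{and}\qquad
(\partial_1^2,\ \partial_1\partial_3,\ \partial_3^2)'.
\]
Only $\partial_2\partial_3$ is missing.
The quadratic forms that both operators annihilate are the multiples of $x_2x_3$, and the moment the equations leave free is $\E[D_2D_3]$.
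\end{example}

\begin{theorem}[Recovery of the moments; BP, Theorem 2]\label{thm:ident}
If Assumption~\ref{ass:moment} and the support condition hold, then each admissible weight satisfies
\[
\bdel^{[r]}=\bM_{r\bA}^{-1}\,\E[\bR_r'\bA_r\bY^{[r]}].
\]
\end{theorem}

\begin{remark}[Existence of a weight]
As BP note in their revision, $\bA_r=\bI/(1+\|\bR_r\|^2)$ makes $\bR_r'\bA_r\bR_r$ bounded, and so is admissible whenever $\bD^{[r]}$ is integrable.
With this weight, Theorem~\ref{thm:ident} expresses $\bdel^{[r]}$ through the distribution of the observables.
\end{remark}

\section{Failure of the support condition}\label{sec:failure}

A null direction shows nonidentification only if two coefficient distributions actually differ along it.
To treat one order and several orders together, let $J$ be $\{r\}$ or $\{1,\ldots,r\}$.
A superscript $[J]$ stacks the orders $s\in J$.
Put $\cN_J=\prod_{s\in J}\cN_s$, and let $\cM_J$ be the set of vectors $\int d^{[J]}\,\mathrm dF(d)$, where $F$ ranges over the distributions on $\R^q$ that have these moments.

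Hold the distribution of $\bW$ fixed.
A \emph{structure} is a conditional distribution of $\bD$ given $\bW$ that satisfies Assumption~\ref{ass:moment} at each order in $J$.
Under a structure, the conditional distribution of $\bY$ has moments
\begin{equation}\label{eq:info}
\E[\bY^{[s]}\mid\bW=w]=\bR_s(w)\bdel^{[s]},\qquad s\in J,
\end{equation}
for almost every $w$.
Two structures are \emph{equivalent} if these moments agree almost everywhere.
The \emph{identified set} at a structure consists of the moment vectors of all structures equivalent to it.
A parameter is \emph{identified in the model} if equivalent structures always give it the same value.

\begin{theorem}[Identified set and nonidentification; BP, Theorem 9]\label{thm:failure}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item At a structure with moments $\bdel_0^{[J]}$, the identified set is the convex set $(\bdel_0^{[J]}+\cN_J)\cap\cM_J$.
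Each of its points arises from a structure with $\bD$ independent of $\bW$.
\item A linear functional $\ba'\bdel^{[J]}$ is identified in the model if and only if $\ba\perp\cN_J$.
These functionals form a space of dimension $\sum_{s\in J}\big(Q_s-\dim\cI_s(\cX)\big)$.
\end{enumerate}
In particular, taking $J=\{r\}$, the vector $\bdel^{[r]}$ is identified in the model if and only if the support condition holds.
\end{theorem}

For necessity, we write the null direction as the moment vector of finitely many signed point masses with total mass zero.
After scaling, the positive masses form one coefficient distribution and the negative masses form the other.

\medskip\noindent\textit{Example~\ref{ex:running} (continued).}
Put mass $+1$ at $(0,0,0)'$ and $(0,1,1)'$, and mass $-1$ at $(0,1,0)'$ and $(0,0,1)'$.
Every monomial of degree at most two sums to zero against these masses, except $d_2d_3$.
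The uniform distributions on the two pairs thus give equivalent structures, with $\E[D_2D_3]$ equal to $1/2$ and $0$.

\section{Discussion}\label{sec:discussion}

Any proof of Theorem~\ref{thm:support} must show that $\bR_r(w)\bc=\bzero$ exactly when $P_{\bc}$ vanishes on $\rowsp(w)$, since this is the theorem for a constant $\bW$.
The simplification lies in this step.

The earlier arguments connect the two conditions through a third object, the powers $(\bx'd)^r$.
BP expand $(\blam'wd)^r$ by the multinomial theorem, once in $d$ and once in $\blam$.
They then introduce a linear functional on polynomials in $d$, apply it to both expansions, and compare coefficients.
The ridge function argument uses duality to find the annihilator of the powers.
To reach $\bR_r(w)$ from there, one must still show that the powers $(\blam'wd)^r$ and the entries of $(wd)^{[r]}$ span the same space, for instance by the polarization formula in Bodmann, Ehler, and Gr\"af (2018).

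The chain rule connects the two conditions directly, in the single line \eqref{eq:chain} below.
Nothing is expanded, and no functional or spanning statement is needed.
The weights $r!/\bb!$ in $P_{\bc}$ serve only to make $r!\,\bc$ its vector of derivatives.
BP's polarization identity can be recovered from \eqref{eq:chain} by Taylor's formula, but the proof does not pass through it.

The passage from $\cN_r$ to the Gram matrix is the standard one.
We write it as an equality of kernels, as BP do for their information matrix, so that all parts of the theorem follow together.
The short proofs of Theorem~\ref{thm:ident} and Theorem~\ref{thm:failure}(i) are essentially theirs.
For Theorem~\ref{thm:failure}(ii) we keep their observation that the moment vectors of point masses span affinely.
We drop the steps that follow it in their proof: selecting a simplex, taking an interior point, and perturbing that point by a small amount.

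\section{Conclusion}\label{sec:conclusion}

One matrix carries coefficient moments to outcome moments and carries partial derivatives to derivatives along the regressor rows.
Its null space is the object of interest in the first role and is evident in the second.
This gives the support theorem of Botosaru and Powell at every order and for every regressor distribution.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
For a polynomial $f$ on $\R^q$, the chain rule reads $\nabla_{\blam}[f(w'\blam)]=(w\nabla f)(w'\blam)$.
Partial derivatives commute, so the polynomial identity \eqref{eq:R} holds with $\nabla$ in place of $d$.
Using the chain rule $r$ times, then \eqref{eq:R}, then \eqref{eq:P}, we obtain an equality of constant vectors:
\begin{equation}\label{eq:chain}
\nabla_{\blam}^{[r]}\big[P_{\bc}(w'\blam)\big]
=(w\nabla)^{[r]}P_{\bc}
=\bR_r(w)\,\nabla^{[r]}P_{\bc}
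=r!\,\bR_r(w)\bc .
\end{equation}
Since $P_{\bc}(w'\blam)$ is an $r$-form in $\blam$, \eqref{eq:zero} shows that $P_{\bc}$ vanishes on $\rowsp(w)$ if and only if $\bR_r(w)\bc=\bzero$.
Letting $w$ range over $\cW$, the bijection $\bc\mapsto P_{\bc}$ takes $\cN_r$ onto $\cI_r(\cX)$.

For an admissible weight,
\begin{equation}\label{eq:gram}
\bM_{r\bA}\bc=\bzero
\iff\E[(\bR_r\bc)'\bA_r(\bR_r\bc)]=0
\iff\bR_r\bc=\bzero\ \text{a.s.}
\iff\bc\in\cN_r .
\end{equation}
The first equivalence holds because $\bM_{r\bA}$ is symmetric and positive semidefinite.
The second holds because $\bA_r$ is positive definite on the column space of $\bR_r$.
The third holds because $\{w:\bR_r(w)\bc=\bzero\}$ is closed, and a closed set has probability one exactly when it contains the support.
Each of (i)--(iv) therefore says that $\cN_r=\{\bzero\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Let $\bH=\bR_r'\bA_r\bR_r$ and $\bH_n=\bH\,1\{\|\bH\|\le n\}$.
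Conditioning on $\bW$ gives $\E[\bH_n\bD^{[r]}]=\E[\bH_n]\bdel^{[r]}$.
Both $\bH$ and $\bH\bD^{[r]}=\bR_r'\bA_r\bY^{[r]}$ are integrable, so dominated convergence yields $\E[\bR_r'\bA_r\bY^{[r]}]=\bM_{r\bA}\bdel^{[r]}$.
By Theorem~\ref{thm:support}, $\bM_{r\bA}$ is invertible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
By \eqref{eq:info} and the last equivalence in \eqref{eq:gram}, which involves no weight, two structures are equivalent exactly when their moment vectors differ by an element of $\cN_J$.
Every structure has its moment vector in $\cM_J$.
Every point of $\cM_J$ comes from a structure, obtained by drawing $\bD$ independently of $\bW$.
Mixing distributions shows that $\cM_J$ is convex.
This proves (i) and the sufficiency of $\ba\perp\cN_J$ in (ii).

Now suppose $\bc\in\cN_J$ and $\ba'\bc\ne0$.
The vectors $(1,d^{[J]})$, $d\in\R^q$, span their ambient space, because a vector orthogonal to all of them lists the coefficients of a polynomial that is zero everywhere.
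So there is a finite sum
\[
(0,\bc)=\sum_k\alpha_k\,(1,z_k^{[J]}),\qquad \alpha_k\in\R,\quad z_k\in\R^q .
\]
Let $\alpha_k^{\pm}=\max(\pm\alpha_k,0)$.
The first coordinate shows that $\sum_k\alpha_k^+$ and $\sum_k\alpha_k^-$ have a common value $\kappa$, and $\kappa>0$ since $\bc\neq\bzero$.
Let $F_\pm$ put mass $\alpha_k^\pm/\kappa$ at $z_k$.
Drawing $\bD$ from $F_+$ or from $F_-$, independently of $\bW$, gives two structures whose moment vectors differ by $\bc/\kappa$.
They are equivalent and disagree on $\ba'\bdel^{[J]}$, which proves necessity.
The dimension formula and the final assertion follow from the isomorphisms $\cN_s\cong\cI_s(\cX)$ of Theorem~\ref{thm:support}.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}
\item Bodmann, B. G., M. Ehler, and M. Gr\"af (2018). From low- to high-dimensional moments without magic. \emph{Journal of Theoretical Probability}. arXiv:1601.07401.
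\item Botosaru, I., and J. L. Powell (2026). Moments of random coefficients in short panels. arXiv:2608.31085.
\item Cuesta-Albertos, J. A., R. Fraiman, and T. Ransford (2007). A sharp form of the Cram\'er--Wold theorem. \emph{Journal of Theoretical Probability} 20, 201--209.
\item Gaillac, C., and E. Gautier (2021). Nonparametric classes for identification in random coefficients models when regressors have limited variation. arXiv:2105.11720.
\item Hermann, P., and H. Holzmann (2025). Bounded support in linear random coefficient models: Identification and variable selection. \emph{Econometric Theory}. arXiv:2107.03245.
\item Lin, V. Ya., and A. Pinkus (1993). Fundamentality of ridge functions. \emph{Journal of Approximation Theory} 75, 295--311.
\item Pinkus, A. (2015). \emph{Ridge Functions}. Cambridge University Press.
\item Vostrecov, B. A., and M. A. Kreines (1961). Approximation of continuous functions by superpositions of plane waves. \emph{Doklady Akademii Nauk SSSR} 140, 1237--1240.
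\end{list}

\end{document}
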